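# Generating All Minimal Integer Solutions for Hereditary Classes of Non-Negative Matrices: A Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask for which non-negative matrices $A$ the minimal integer solutions of $Ax\ge b$, $0\le x\le c$, can be generated efficiently. We prove a dichotomy for classes of matrices closed under taking submatrices. Either the class can express every instance of hypergraph dualization, or the minimal solutions can be generated in incremental polynomial time for all matrices of the class and all $b$ and $c$. The polynomial side includes balanced matrices and non-negative integer matrices with bounded subdeterminants, with any number of rows. For variables without upper bounds there is a second dichotomy, which depends only on the zero patterns of the matrices. We also show that, for every monotone system of linear inequalities, the generation problem reduces in polynomial time to ordinary hypergraph dualization. In particular, if the class is defined by zero patterns, or has its entries in a fixed finite set of rationals, then the problem is either solvable in incremental polynomial time or polynomially equivalent to hypergraph dualization.

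## 1 Introduction

Let $A\in\mathbb R^{r\times n}$ and $b\in\mathbb R^r$, and let $c$ be an $n$-vector whose components are non-negative integers or $\infty$. The system

$$Ax\ge b,\qquad x\in\mathcal C=\{x\in\mathbb Z^n\mid 0\le x\le c\}\tag{1}$$

is *monotone* if its feasible vectors form an up-set of $\mathcal C$. We take $A$ to be non-negative throughout. This loses nothing. In a feasible monotone system a negative coefficient $a_{ij}$ can occur only when $c_j$ is finite, and replacing $a_{ij}$ by $0$ and $b_i$ by $b_i-a_{ij}c_j$ preserves the feasible set.

Write $\mathcal F_{A,b,c}$ for the set of minimal feasible vectors of (1). Boros, Elbassioni, Gurvich, Khachiyan and Makino [4] studied its enumeration in the following form.

**GEN$(A,b,c,\mathcal X)$:** *The input is a system (1) and a list $\mathcal X\subseteq\mathcal F_{A,b,c}$. Output a member of $\mathcal F_{A,b,c}$ that is missing from the list, or report that the list is complete.*

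Put $t=\max\{2,n,r,|\mathcal X|\}$. A polynomial algorithm for GEN generates $\mathcal F_{A,b,c}$ in *incremental polynomial time*. We count comparisons, arithmetic operations and roundings, and our bounds do not depend on the magnitudes of $A$, $b$ and $c$. For rational input, all intermediate numbers have polynomial length. We denote by $a^i$ the $i$th row of $A$, by $\mathbf e^j$ the $j$th unit vector, and by $\mathbf e$ the vector of all ones. Logarithms are binary.

What is known about GEN depends strongly on the matrix.

If $A$ is binary and $b$ and $c$ are vectors of ones, then $\mathcal F_{A,b,c}$ consists of the minimal transversals of a hypergraph, and GEN is the *hypergraph dualization problem*. Fredman and Khachiyan [11] solved it in quasi-polynomial time, and the exponent was recently lowered to $O(\sqrt{\log t/\log\log t})$ by Elbassioni, Gajjala and Ray [9]. Kobayashi, Kurita and Wasa [15] proved that it has no polynomial algorithm unless the Exponential Time Hypothesis (ETH) fails. Polynomial algorithms are known for bounded edge sizes [5, 7], bounded edge intersections [14] and totally unimodular matrices [10]. Mary [17] gave a polynomial algorithm for all hypergraphs of bounded VC-dimension.

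If $A$ is binary, $c=\mathbf e$ and $b$ is arbitrary, then the minimal solutions are multiple transversals. They can be generated in incremental quasi-polynomial time [6].

For finite $c$, the substitution $x\mapsto c-x$ turns (1) into a multi-dimensional knapsack system with the same matrix, and turns minimal solutions into maximal ones. Lawler, Lenstra and Rinnooy Kan [16] listed these solutions efficiently for one inequality in binary variables. They conjectured that no efficient algorithm exists for general non-negative matrices unless P = NP.

For arbitrary systems (1), it was shown in [4] that there are at most $rn$ times as many maximal infeasible vectors as minimal feasible ones. This reduces GEN to a dualization problem on integer boxes, which [4] solves in $t^{o(\log t)}$ time. The same paper gives a polynomial algorithm when $r$ is bounded. Extensions of the quasi-polynomial bound to some non-linear inequalities appear in [8].

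Thus GEN is not polynomial in general under ETH, and the question is where the polynomial cases end. We show that, for conditions on the matrix that are inherited by submatrices, hypergraph dualization is the only obstacle.

Call a class $\mathcal M$ of non-negative matrices *hereditary* if it is closed under deleting and permuting rows and columns. Let $\mathcal H=\{H_1,\dots,H_p\}$ be a hypergraph on $[q]=\{1,\dots,q\}$, with $p\ge1$ distinct non-empty edges. A $p\times q$ matrix $A$ *expresses* $\mathcal H$ if there is a vector $b$ such that, for every $i$, a binary vector satisfies $a^ix\ge b_i$ exactly when its support meets $H_i$. In that case, generating $\mathcal F_{A,b,\mathbf e}$ is the same as dualizing $\mathcal H$.

**Theorem 1** *Let $\mathcal M$ be a hereditary class of non-negative matrices. Either every hypergraph is expressed by a matrix of $\mathcal M$, or GEN$(A,b,c,\mathcal X)$ can be solved in polynomial time for all $A\in\mathcal M$ and all $b$ and $c$. More precisely, if some hypergraph with $p$ edges and $q$ vertices is expressed by no matrix of $\mathcal M$, then $t^{O(h^3\log^2h)}$ time suffices, where $h=p+q$.*

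When the variables have no upper bounds, the polynomial side is larger, and the sizes of the coefficients play no role. The *support* of a matrix is the binary matrix marking its positive entries.

**Theorem 2** *Let $\mathcal M$ be a hereditary class of non-negative matrices, and let all components of $c$ be infinite. If some $p\times q$ binary matrix is the support of no matrix of $\mathcal M$, then GEN$(A,b,c,\mathcal X)$ can be solved in $t^{O(h\log^2h)}$ time for all $A\in\mathcal M$ and all $b$, where $h=p+q$. Otherwise, for every hypergraph there are $A\in\mathcal M$ and $b$ such that $\mathcal F_{A,b,c}$ consists of the characteristic vectors of its minimal transversals.*

Theorem 1 contains the polynomial solvability of GEN for bounded $r$ [4] and for hypergraphs of bounded VC-dimension [17], although with larger exponents. Further cases are listed in Section 4.

In the hard alternative of either theorem, the class contains hypergraph dualization. We prove in Theorem 4 that it contains nothing harder: GEN always reduces in polynomial time to the dualization of an ordinary hypergraph. Hence the two problems are polynomially equivalent whenever the system representing a given hypergraph can be constructed in polynomial time. Theorem 5 gives two broad kinds of classes for which this proviso holds automatically.

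## 2 Matrices with an Excluded Pattern

As in [4], we first make the box finite. If $c_j=\infty$, replace $c_j$ by the least non-negative integer such that

$$a_{ij}c_j\ge b_i\quad\text{whenever } a_{ij}>0.\tag{2}$$

A feasible vector whose $j$th component exceeds this value remains feasible when that component is decreased by one. So $\mathcal F_{A,b,c}$ does not change. From now on $\mathcal C$ is finite, and the columns treated in this way are called *unbounded*.

Given a possibly empty set $U$ of unbounded columns, let $A^U=(\hat a_{ij})$ be obtained from $A$ by replacing every positive entry in the columns of $U$ by $\infty$.

Let $B=(\beta_{sm})$ be a binary $p\times q$ matrix with $p,q\ge1$, and let $\rho\ge1$ be an integer. We say that $A^U$ *$\rho$-contains* $B$ if there are distinct rows $i_1,\dots,i_p$, distinct columns $j_1,\dots,j_q$ and real thresholds $\theta_1,\dots,\theta_p>0$ such that

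$$\hat a_{i_sj_m}\ge\theta_s\ \text{ if }\beta_{sm}=1,\qquad \hat a_{i_sj_m}<\theta_s/\rho\ \text{ if }\beta_{sm}=0.\tag{3}$$

This is a multiplicative version of the shattering with a margin used in learning theory [1]. Both dichotomies follow from one algorithmic statement.

**Theorem 3** *Let $U$ be a set of unbounded columns of (1). Suppose that $A^U$ does not $\rho$-contain some binary $p\times q$ matrix $B$, and put $h=p+q$. Then, given $U$, $\rho$ and $h$, problem GEN$(A,b,c,\mathcal X)$ can be solved in $t^{O(\rho^2h\log^2h)}$ time.*

**Proof of Theorem 1.** Suppose that no matrix of $\mathcal M$ expresses $\mathcal H$, and let $B$ be the $p\times q$ incidence matrix of $\mathcal H$. Assume that some $A\in\mathcal M$ $q$-contains $B$. The submatrix in (3) belongs to $\mathcal M$. On a binary vector whose support meets $H_s$, its $s$th row has value at least $\theta_s$. On any other binary vector, the value is less than $q\cdot\theta_s/q$. So this submatrix expresses $\mathcal H$, a contradiction. Now apply Theorem 3 with $U=\emptyset$ and $\rho=q$. $\square$

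**Proof of Theorem 2.** Take $U=[n]$ and $\rho=1$. All entries of $A^U$ are $0$ or $\infty$. Hence $A^U$ 1-contains $B$ exactly when $B$ is the support of a submatrix of $A$, up to the order of rows and columns. The first assertion now follows from Theorem 3.

For the second, choose $A\in\mathcal M$ whose support is the incidence matrix of the hypergraph, and let $b_i$ be the least positive entry of $a^i$. A non-negative integer vector is then feasible exactly when its support is a transversal. $\square$

The gap $\rho$ is needed for an exact criterion. Matrices with entries $1$ and $2$ can 1-contain every binary matrix. Yet none of them 2-contains the row $(1\ \ 0)$, so they form a polynomial class.

For $\rho=1$, the dependence on $h$ in Theorem 3 is nearly optimal. The incidence matrix of a hypergraph with edges of size at most $s$ does not 1-contain a row of $s+1$ ones, so Theorem 3 gives the exponent $O(s\log^2s)$. Under ETH, no uniform algorithm achieves an exponent $o(s)$ for these hypergraphs [18, Corollary 5.3]. Moreover, under the Strong ETH they cannot be dualized with polynomial delay, even for $s=4$ [18, Corollary 6.3]. Under that hypothesis, incremental polynomial time therefore cannot be improved to polynomial delay in Theorems 1 and 2.

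## 3 Reduction to Hypergraph Dualization

We use the following form of the dualization problem.

**DUAL$(\mathcal H,\mathcal Y)$:** *The input is a hypergraph $\mathcal H$ and a list $\mathcal Y$ of some of its minimal transversals. Output a minimal transversal that is missing from the list, or report that the list is complete.*

For $c=\mathbf e$, the reduction in [4] leads to DUAL. For general $c$ it leads to dualization on integer boxes, for which a separate algorithm had to be developed. The next theorem shows that this more general problem can be avoided.

**Theorem 4** *For every monotone system (1), problem GEN$(A,b,c,\mathcal X)$ can be solved by $\mathrm{poly}(t)$ operations and at most $rn|\mathcal X|^2+1$ calls to DUAL. All calls concern one hypergraph with at most $|\mathcal X|$ edges and at most $n|\mathcal X|$ vertices.*

Thus GEN and DUAL are polynomially equivalent, and upper bounds for DUAL, such as that of [9], carry over to integer variables.

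The hypergraph in Theorem 4 is the *polarization* of $\mathcal X$, familiar from the theory of monomial ideals (see [13]). Its vertices and edges are

$$V=\{(j,x_j)\mid x\in\mathcal X,\ x_j>0\},\qquad H_x=\{(j,\tau)\in V\mid\tau\le x_j\}\quad(x\in\mathcal X).\tag{4}$$

For an arbitrary antichain in a box, polarization may enlarge the dual exponentially. For example, let $\mathcal X=\{2\mathbf e^1,\dots,2\mathbf e^n,\mathbf e\}\subseteq\{0,1,2\}^n$ with $n\ge2$. There are only $n$ maximal vectors lying above no member of $\mathcal X$, but the hypergraph (4) has $2^n-1$ minimal transversals. The content of Theorem 4 is that for a linear system such growth reveals a new minimal solution.

Combining the two directions gives a complexity classification with no assumption about constructing matrices.

**Theorem 5** *Let $\mathcal M$ be a hereditary class of non-negative matrices, and consider GEN for $A\in\mathcal M$ and arbitrary $b$ and $c$.*

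*(a) Suppose that all entries come from a fixed finite set of rationals. If some binary matrix is not a support in $\mathcal M$, then GEN is polynomial. Otherwise it is polynomially equivalent to DUAL.*

*(b) Suppose that membership in $\mathcal M$ depends only on the support. If some all-ones matrix is not a support in $\mathcal M$, then GEN is polynomial. Otherwise it is polynomially equivalent to DUAL.*

By [15], under ETH these conditions are necessary as well as sufficient for polynomiality.

## 4 Tractable Classes of Matrices

None of the following classes restricts the number of inequalities.

**Corollary 1** *Fix positive integers $\rho,s,\Delta,d$ and a binary matrix $B$. For arbitrary $b$ and $c$, the set $\mathcal F_{A,b,c}$ can be generated in incremental polynomial time when the non-negative matrix $A$ belongs to one of the following classes.*

*(i) The support of $A$ has no submatrix equal to $B$ up to permutations, and within each row the ratio of any two positive entries is at most $\rho$. This includes every proper hereditary class of binary matrices, such as the balanced matrices.*

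*(ii) $A$ has no $s\times s$ submatrix with all entries positive. This includes matrices with a bounded number of non-zeros in every row, or in every column.*

*(iii) $A$ is integral, and all its subdeterminants are at most $\Delta$ in absolute value. This includes the non-negative totally unimodular matrices.*

*(iv) The sets $\{j\mid a_{ij}\ge\theta\}$, for $i\in[r]$ and $\theta>0$, form a family of VC-dimension less than $d$.*

**Proof.** We use Theorem 3 with $U=\emptyset$.

(i) Append a column of ones to $B$. If $A$ $\rho$-contained the resulting matrix, then each entry matched to a zero would be less than $1/\rho$ times a positive entry of its row. It would therefore vanish, and $B$ would occur in the support of $A$.

(ii) The matrix $A$ does not 1-contain the $s\times s$ matrix of ones.

(iii) The positive entries lie between $1$ and $\Delta$. A $3\times3$ integer matrix with zero diagonal and positive off-diagonal entries has determinant at least $2$. Hence the support of $A$ omits the block-diagonal matrix formed by $\lfloor\log\Delta\rfloor+1$ copies of this pattern, and (i) applies.

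(iv) The matrix $A$ does not 1-contain the $2^d\times d$ matrix of all binary rows. $\square$

Class (iv) includes, for instance, covering systems in a Euclidean space of fixed dimension in which the service given to client $i$ by facility $j$ is a non-increasing function of their distance. The function may depend on $i$.

Strictly positive matrices separate Theorem 1 from Theorem 2. With upper bounds on the variables they are as hard as DUAL, by Theorem 5(b). Without upper bounds they form a polynomial class, since their supports omit the matrix $(0)$. In algebraic terms, the minimal generators of an integrally closed monomial ideal of finite colength can be listed in incremental polynomial time from the facet inequalities of its Newton polyhedron.

We prove Theorem 4 in Section 5. Section 6 contains a covering lemma, which is used in Section 7 to prove Theorem 3. Theorem 5 is proved in Section 8.

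## 5 Proof of Theorem 4

Fix an instance of GEN. A *witness* is a feasible vector $v\in\mathcal C$ such that $x\not\le v$ for all $x\in\mathcal X$. Every member of $\mathcal F_{A,b,c}\setminus\mathcal X$ is a witness. Conversely, given a witness, we can decrease each component in turn as far as feasibility allows. This takes $O(rn)$ operations and produces a member of $\mathcal F_{A,b,c}\setminus\mathcal X$. So it suffices to find a witness or to show that none exists.

If $\mathcal X=\emptyset$, we only have to test $c$. If $0\in\mathcal X$, there is no witness. Here and in Section 7 we therefore assume that $\mathcal X\ne\emptyset$ and $0\notin\mathcal X$. In particular, $c$ is feasible.

For $z\in\mathcal C$ let $S(z)=\{j\mid z_j<c_j\}$. Call $z$ *critical* if it is infeasible, but becomes feasible when any one component $j\in S(z)$ is raised to $c_j$. Critical vectors are the analogue of the standard pairs of a monomial ideal [20]. The first lemma says that a critical vector can be moved, along a single axis, just across the last violated inequality, and that this axis is the lightest available one for that inequality.

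**Lemma 1** *Given a critical vector $z$, one can compute in $O(rn)$ operations a row $i$, a column $l\in S(z)$ and a feasible vector $z^*=z+\lambda\mathbf e^l\in\mathcal C$, with $\lambda\ge1$, such that*

$$a^i(z^*-\mathbf e^l)<b_i\qquad\text{and}\qquad a_{ij}\ge a_{il}>0\ \text{ for all } j\in S(z).\tag{5}$$

**Proof.** The set $S(z)$ is non-empty because $c$ is feasible. For every row $m$ violated by $z$, criticality gives

$$a_{mj}(c_j-z_j)\ge b_m-a^mz>0\qquad\text{for all } j\in S(z).\tag{6}$$

Let $l(m)\in S(z)$ minimize $a_{mj}$, and put $\lambda_m=\lceil(b_m-a^mz)/a_{m,l(m)}\rceil$. Choose a violated row $i$ with the largest $\lambda_i$, and set $l=l(i)$ and $\lambda=\lambda_i$.

By (6) we have $1\le\lambda\le c_l-z_l$, so $z^*\in\mathcal C$. For every violated row $m$,

$$a_{ml}\lambda\ge a_{m,l(m)}\lambda_m\ge b_m-a^mz.$$

Thus $z^*$ is feasible. Finally, (5) follows from the definitions of $\lambda_i$ and $l(i)$. $\square$

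The next lemma uses the exchange idea behind the dual bound of [4].

**Lemma 2** *Let $z,i,l,z^*$ be as in Lemma 1, and suppose that $z^*$ is not a witness. Then there is an $x\in\mathcal X$ such that, for all $j\ne l$,*

$$z_j=\begin{cases}x_j&\text{if } a_{ij}\ge a_{il},\\ c_j&\text{if } a_{ij}<a_{il}.\end{cases}\tag{7}$$

*In particular, $z_j=x_j$ for all $j\in S(z)\setminus\{l\}$.*

**Proof.** Since $z^*$ is feasible but is not a witness, some $x\in\mathcal X$ satisfies $x\le z^*$. By (5) and the feasibility of $x$,

$$\sum_j a_{ij}(z^*_j-x_j)<(b_i+a_{il})-b_i=a_{il}.$$

The differences $z_j^*-x_j$ are non-negative integers, so they vanish whenever $a_{ij}\ge a_{il}$. If $a_{ij}<a_{il}$, then $j\notin S(z)$ by (5), that is, $z_j=c_j$. $\square$

**Proof of Theorem 4.** Let $\mathcal H$ be the hypergraph (4). If $\tau<\tau'$, then every edge containing $(j,\tau')$ also contains $(j,\tau)$. Hence a minimal transversal $Y$ has at most one vertex with any given first coordinate. Define $z(Y)\in\mathcal C$ by

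$$z(Y)_j=\begin{cases}\tau-1&\text{if }(j,\tau)\in Y,\\ c_j&\text{if $Y$ has no vertex with first coordinate $j$.}\end{cases}$$

This map is injective, and $Y$ meets $H_x$ exactly when $x\not\le z(Y)$. So $z(Y)$ lies above no member of $\mathcal X$. By the minimality of $Y$, raising any component $j\in S(z(Y))$ to $c_j$ gives a vector above some member of $\mathcal X$. Consequently $z(Y)$ is a witness if it is feasible, and is critical otherwise.

Generate the minimal transversals $Y$ one by one, using DUAL. For each of them, test whether $z(Y)$ is a witness. If it is not, apply Lemma 1 and test $z(Y)^*$. Stop as soon as a witness is found.

If both tests fail, then by (7) the vector $z(Y)$ is determined by the row $i$, the vector $x\in\mathcal X$, and the vertex $(l,\tau)\in Y$. So both tests fail for at most $r|\mathcal X||V|\le rn|\mathcal X|^2$ transversals. After at most one further call we have either found a witness or exhausted the transversals.

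It remains to show that the second outcome implies that no witness exists. Let $v$ be a witness. Then $\{(j,\tau)\in V\mid\tau>v_j\}$ is a transversal of $\mathcal H$. Any minimal transversal $Y$ contained in it satisfies $z(Y)\ge v$. Hence $z(Y)$ is feasible, and the procedure would have stopped there. $\square$

## 6 Covering by Level Sets

For $i\in[r]$ and real $\theta>0$, define the *level set*

$$L(i,\theta)=\{j\in[n]\mid\hat a_{ij}\ge\theta\}.$$

Each row has at most $n+1$ distinct level sets. For $h\ge2$, let $k=k(h)$ be the least positive integer with

$$k>2+2h\log^2(2k+1).\tag{8}$$

Then $k=O(h\log^2h)$. In this section we show that if all small subsets of a set lie in level sets, then a few slightly larger level sets cover the whole set. For $\rho=1$ this is a form of Matoušek's $(p,q)$-theorem for bounded VC-dimension [19], and we follow the duality scheme of Alon and Kleitman [3]. To allow a gap we work with partially specified sets.

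Let $\mathcal P$ be a family of pairs $(P,Q)$ with $P\subseteq Q\subseteq\Omega$, where $\Omega$ is finite. We say that $\mathcal P$ *shatters* $D\subseteq\Omega$ if, for every $E\subseteq D$, some pair satisfies $E\subseteq P$ and $(D\setminus E)\cap Q=\emptyset$. Subsets of shattered sets are shattered. The following lemma is due to Alon, Hanneke, Holzman and Moran [2]; we include their argument for completeness.

**Lemma 3** *Suppose that $|\Omega|\le N$ and that $\mathcal P$ shatters no set of size $h$. Then there is a collection of at most $2^{h\log^2(N+1)}$ sets such that every $(P,Q)\in\mathcal P$ satisfies $P\subseteq F\subseteq Q$ for some set $F$ of the collection.*

**Proof.** For $\mathcal Q\subseteq\mathcal P$, let $\mathrm{sh}(\mathcal Q)$ be the number of sets shattered by $\mathcal Q$. Then $\mathrm{sh}(\mathcal P)\le(N+1)^h$, and $\mathrm{sh}(\mathcal Q)\ge1$ if $\mathcal Q\neq\emptyset$.

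For $\omega\in\Omega$, let $\mathcal Q_1$ consist of the pairs of $\mathcal Q$ with $\omega\in P$, and let $\mathcal Q_0$ consist of those with $\omega\notin Q$. Neither subfamily shatters a set containing $\omega$. If both shatter $D$, then $\mathcal Q$ shatters both $D$ and $D\cup\{\omega\}$. Hence

$$\mathrm{sh}(\mathcal Q_0)+\mathrm{sh}(\mathcal Q_1)\le\mathrm{sh}(\mathcal Q).$$

Given $(P,Q)\in\mathcal P$, we define the indicator of $F$ by scanning $\Omega$ in a fixed order, starting with $\mathcal Q=\mathcal P$. At $\omega$, let $\gamma\in\{0,1\}$ maximize $\mathrm{sh}(\mathcal Q_\gamma)$, with $\gamma=1$ in case of a tie. If $(P,Q)\in\mathcal Q_{1-\gamma}$, then mark $\omega$, give it the value $1-\gamma$, and replace $\mathcal Q$ by $\mathcal Q_{1-\gamma}$. Otherwise give $\omega$ the value $\gamma$.

The pair $(P,Q)$ always remains in $\mathcal Q$, and so $P\subseteq F\subseteq Q$. Each mark at least halves $\mathrm{sh}(\mathcal Q)$, so there are at most $h\log(N+1)$ marks. The set of marks determines the whole scan, and hence $F$. There are at most $(N+1)^{h\log(N+1)}$ such sets. $\square$

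The next lemma is the double sampling argument for $\varepsilon$-nets [12], with Lemma 3 in place of the Sauer–Shelah bound.

**Lemma 4** *Suppose that $\mathcal P$ shatters no set of size $h$, and let $\mu$ be a probability distribution on $\Omega$. Then there is a non-empty $Z\subseteq\Omega$ with $|Z|\le k(h)$ such that $\mu(Q)>1/2$ for every $(P,Q)\in\mathcal P$ with $Z\subseteq P$.*

**Proof.** Suppose not. Draw $\omega_1,\dots,\omega_k,\omega'_1,\dots,\omega'_k$ independently from $\mu$. Let $\mathcal E$ be the event that, for some pair $(P,Q)$, all the $\omega_s$ lie in $P$ and at least $k/2$ of the $\omega'_s$ lie outside $Q$. Whatever the first $k$ points are, they lie in $P$ for some pair with $\mu(Q)\le1/2$. Therefore $\Pr(\mathcal E)\ge1/2$.

The distribution of the sample does not change if we swap each couple $\omega_s,\omega'_s$ independently with probability $1/2$. Fix the $2k$ points, and apply Lemma 3 to the traces of $\mathcal P$ on them. If $\mathcal E$ occurs after the swaps, then some set $F$ of the collection contains all the first points and misses at least $k/2$ of the second points.

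For a fixed $F$, this requires that at least $k/2$ couples have exactly one point in $F$, and that in each of them this point comes first. The probability of this is at most $2^{-k/2}$. By (8),

$$\Pr(\mathcal E)\le2^{h\log^2(2k+1)-k/2}<1/2,$$

a contradiction. $\square$

**Lemma 5** *Suppose that $A^U$ does not $\rho$-contain the binary $p\times q$ matrix $B$, and let $k=k(p+q)$. Let $T\subseteq[n]$ be non-empty, and let $\Sigma$ be a finite set of pairs $(i,\theta)$. Assume that every non-empty $Z\subseteq T$ with $|Z|\le k$ is contained in $L(i,\theta)$ for some $(i,\theta)\in\Sigma$. Then $T$ is covered by at most $k$ of the sets $L(i,\theta/\rho^2)$ with $(i,\theta)\in\Sigma$.*

**Proof.** We apply Lemma 4 twice, first on $T$ and then on $\Sigma$.

On the ground set $T$, consider the pairs

$$\bigl(T\cap L(i,\theta),\ T\cap L(i,\theta/\rho)\bigr),\qquad(i,\theta)\in\Sigma.$$

Suppose that they shatter $p+q$ columns $j_1,\dots,j_q,j'_1,\dots,j'_p$. For $s\in[p]$, choose $(i_s,\theta_s)\in\Sigma$ realizing the subset $\{j_m\mid\beta_{sm}=1\}\cup\{j'_s\}$. Among the columns $j'_1,\dots,j'_p$, row $i_s$ has its unique largest entry in $j'_s$. So the rows $i_s$ are distinct. They satisfy (3), contrary to our assumption.

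Hence Lemma 4 applies. Together with the hypothesis on $\Sigma$, it shows that for every distribution $\mu$ on $T$, some $(i,\theta)\in\Sigma$ has $\mu(T\cap L(i,\theta/\rho))>1/2$. By the minimax theorem, there is a distribution $\nu$ on $\Sigma$ such that

$$\nu\{(i,\theta)\in\Sigma\mid j\in L(i,\theta/\rho)\}\ge1/2\qquad\text{for all } j\in T.\tag{9}$$

On the ground set $\Sigma$, consider the pairs $(P_j,Q_j)$ for $j\in T$, where

$$P_j=\{(i,\theta)\in\Sigma\mid\hat a_{ij}<\theta/\rho^2\},\qquad Q_j=\{(i,\theta)\in\Sigma\mid\hat a_{ij}<\theta/\rho\}.$$

Suppose that they shatter $p+q$ elements $\sigma_1,\dots,\sigma_p,\sigma'_1,\dots,\sigma'_q$, and write $\sigma_s=(i_s,\theta_s)$. The rows $i_s$ are distinct. Indeed, if $s\ne s'$, $i_s=i_{s'}$ and $\theta_s\le\theta_{s'}$, then $\sigma_s\in P_j$ implies $\sigma_{s'}\in Q_j$, so $\{\sigma_s,\sigma_{s'}\}$ is not shattered.

For $m\in[q]$, choose $j_m\in T$ realizing the subset $\{\sigma_s\mid\beta_{sm}=0\}\cup\{\sigma'_m\}$. The columns $j_m$ are distinct, because $\sigma'_m\in P_{j_m}$ while $\sigma'_m\notin Q_{j_{m'}}$ for $m'\ne m$. Now (3) holds with the thresholds $\theta_s/\rho$, again a contradiction.

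So Lemma 4 applies to $\nu$ and gives a set $\Sigma'\subseteq\Sigma$ with $|\Sigma'|\le k$. By (9) we have $\nu(Q_j)\le1/2$, and therefore $\Sigma'\not\subseteq P_j$, for every $j\in T$. This says that every $j\in T$ lies in $L(i,\theta/\rho^2)$ for some $(i,\theta)\in\Sigma'$. $\square$

## 7 Generating Minimal Solutions with an Excluded Pattern

In this section we prove Theorem 3. The algorithm examines all vectors that can be built from a bounded number of fragments of known solutions. If it finds no witness, we show that any such vector below a maximal witness can be increased, and then rebuilt from the same number of fragments. This cannot go on forever.

Taking joins of a few known solutions, each decreased in one component, is the integer form of the sub-transversal test of [5]; Mary's algorithm [17] is also based on such local tests. The rebuilding argument allows us to handle arbitrary coefficients and right-hand sides.

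### 7.1 The algorithm

Let $k=k(h)$, and let $\vee$ denote the componentwise maximum. For $j\in[n]$ put

$$G_j=\{0,c_j\}\cup\{x_j\mid x\in\mathcal X\}\cup\{x_j-1\mid x\in\mathcal X,\ x_j>0\}.$$

Then $|G_j|\le3t$, and the grid $G=G_1\times\dots\times G_n\subseteq\mathcal C$ is closed under $\vee$.

A *piece* is a pair $(Q,\pi)$, where $Q$ is a level set of $A^U$ and $\pi\in\prod_{j\in Q}G_j$, such that for some $x,x'\in\mathcal X$:

- $\pi$ differs from $x$ in at most one component of $Q\cap U$, and
- $\pi$ differs from $x'$ in at most $\rho^2$ components of $Q\setminus U$.

The vector $w\in G$ *assembled* from pieces $(Q_1,\pi^1),\dots,(Q_s,\pi^s)$ is defined by

$$w_j=\begin{cases}\max\{\pi^m_j\mid j\in Q_m\}&\text{if } j\in Q_1\cup\dots\cup Q_s,\\ c_j&\text{otherwise.}\end{cases}\tag{10}$$

Let $\mathcal W$ consist of $0$ and all vectors assembled from at most $k$ pieces. A *trial vector* is a vector of the form

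$$w\vee\tau\mathbf e^j\vee u^1\vee\dots\vee u^s,\tag{11}$$

where $w\in\mathcal W$, $j\in[n]$, $\tau\in G_j$ and $0\le s\le k$, and where each $u^m$ equals $x-\mathbf e^l$ for some $x\in\mathcal X$ and some $l$ with $x_l>0$. All trial vectors lie in $G$, and every member of $\mathcal W$ is a trial vector.

**Algorithm $\mathcal P$**

*Input:* An instance of GEN with $\mathcal X\neq\emptyset$ and $0\notin\mathcal X$, the set $U$, and the integers $\rho$ and $h$.

Perform Steps 1–3 for each trial vector $v$.

**Step 1.** If $v$ is a witness, return it. If $v$ is feasible but is not a witness, go on to the next trial vector.

**Step 2.** Now $v$ is infeasible. Start with $z=v$. For $j=1,\dots,n$, raise $z_j$ to $c_j$ if this keeps $z$ infeasible. By monotonicity the resulting vector $z$ is critical. Moreover, $z\ge v$, and $z_j=v_j$ for all $j\in S(z)$.

**Step 3.** Compute $z^*$ by Lemma 1. If $z^*$ is a witness, return it.

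If nothing has been returned, report that $\mathcal X=\mathcal F_{A,b,c}$.

There are at most $r(n+1)\,t^2\,(3t^2+1)^{\rho^2+1}=t^{O(\rho^2)}$ pieces, and they can be listed directly. Hence there are $t^{O(\rho^2k)}$ trial vectors. Each is processed in polynomial time, so the running time is $t^{O(\rho^2h\log^2h)}$.

### 7.2 Correctness

Any vector returned is a witness. Suppose, for a contradiction, that a witness exists but none is returned.

Let $y$ be a maximal witness and let $T=S(y)$. Since $\mathcal X\ne\emptyset$, the vector $c$ is not a witness, so $T\ne\emptyset$. For $j\in T$, the vector $y+\mathbf e^j$ is feasible but is not a witness. Hence there is an $x^j\in\mathcal X$ with $x^j\le y+\mathbf e^j$, and necessarily $x^j_j=y_j+1$. Put $u^j=x^j-\mathbf e^j$. Then

$$u^j\le y\quad\text{and}\quad u^j_j=y_j\qquad\text{for all } j\in T.\tag{12}$$

In particular, $y\in G$.

Choose $w$ maximal among the members of $\mathcal W$ that lie below $y$. Such a vector exists because $0\in\mathcal W$. No trial vector is a witness, so $w\ne y$. Pick $j_0$ with $w_{j_0}<y_{j_0}$, and put $w^+=w\vee y_{j_0}\mathbf e^{j_0}$.

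**Lemma 6** *For every non-empty $Z\subseteq T$ with $|Z|\le k$, there are a row $i$, a threshold $\theta>0$ and a piece $(Q,\pi)$ such that*

$$Z\subseteq L(i,\theta),\qquad Q=L(i,\theta/\rho^2),\qquad w^+_j\le\pi_j\le y_j\ \text{ for all } j\in Q.\tag{13}$$

**Proof.** Consider the trial vector

$$v=w^+\vee\bigvee_{j\in Z}u^j.$$

By (12) we have $w^+\le v\le y$. So $v$ lies above no member of $\mathcal X$. Since $v$ was not returned, it is infeasible. Let $z$ be the critical vector computed from it in Step 2, and let $i$, $l$ and $z^*$ be given by Lemma 1. Both $z$ and $v$ violate row $i$, since $v\le z\le z^*-\mathbf e^l$. The vector $z^*$ was not returned, so Lemma 2 provides an $x\in\mathcal X$ with

$$v_j=z_j=x_j\qquad\text{for all } j\in S(z)\setminus\{l\}.\tag{14}$$

Let $j\in Z$. Then $v_j=y_j<c_j$, and $v+\mathbf e^j\ge x^j$ is feasible. As $z\ge v$ is infeasible, we must have $z_j=v_j$, and so $j\in S(z)$. By (5), $a_{ij}>0$.

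Let $j^*\in Z$ minimize $a_{ij}$, and set $\theta=a_{ij^*}>0$. Then $Z\subseteq L(i,\theta)$. Put $Q=L(i,\theta/\rho^2)$, and let $\pi$ be the restriction of $v$ to $Q$. Now (13) holds and $v\in G$. It remains to check the two conditions in the definition of a piece.

If $j\in Q\cap U$, then $a_{ij}>0$, and so $a_{ij}c_j\ge b_i$ by (2). Since $z$ violates row $i$, it follows that $z_j<c_j$. Thus $Q\cap U\subseteq S(z)$. By (14), $\pi$ differs from $x$ in at most one component of $Q\cap U$.

Next, $v\ge u^{j^*}$, and $v$ violates row $i$ while $x^{j^*}$ satisfies it. Hence

$$\sum_j a_{ij}\bigl(v_j-u^{j^*}_j\bigr)=a^iv-a^ix^{j^*}+\theta<\theta.$$

All terms of this sum are non-negative. Each $j\in Q\setminus U$ with $v_j\ne u^{j^*}_j$ contributes at least $\theta/\rho^2$, so there are at most $\rho^2-1$ such indices. Since $u^{j^*}$ and $x^{j^*}$ differ only at $j^*$, the vector $\pi$ differs from $x^{j^*}$ in at most $\rho^2$ components of $Q\setminus U$. $\square$

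**Proof of Theorem 3.** Let $\Sigma$ be the set of pairs $(i,\theta)$ supplied by Lemma 6, one for each $Z$. It satisfies the hypothesis of Lemma 5. So there are at most $k$ of the corresponding pieces whose level sets cover $T$. Let $w'\in\mathcal W$ be the vector assembled from them.

If $j$ lies in one of these level sets, then $w^+_j\le w'_j\le y_j$ by (10) and (13). Otherwise $j\notin T$, and $w'_j=c_j=y_j$. Therefore

$$w\le w^+\le w'\le y\qquad\text{and}\qquad w^+\ne w.$$

This contradicts the maximality of $w$. Thus Algorithm $\mathcal P$ returns a witness whenever one exists, within the time bound of Section 7.1. $\square$

## 8 Proof of Theorem 5

The polynomial cases follow from parts (i) and (ii) of Corollary 1, respectively. In the remaining cases GEN reduces to DUAL by Theorem 4. We have to construct, in polynomial time, a matrix of $\mathcal M$ expressing a given hypergraph $\mathcal H$, together with its right-hand side. Let $B$ be the $p\times q$ incidence matrix of $\mathcal H$.

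In case (b), the class contains all strictly positive matrices. Replace every zero of $B$ by $1/(q+1)$ and take $b=\mathbf e$.

In case (a), every binary matrix is a support in $\mathcal M$. We claim that there is a single $\alpha>0$ such that $\alpha B\in\mathcal M$ for every binary matrix $B$ with distinct rows. Then $A=\alpha B$ and $b=\alpha\mathbf e$ complete the proof.

Let $D$ be the number of admissible positive entries. Fix $q$, put $\kappa=Dq$, and let $N$ be large. Take a matrix of $\mathcal M$ whose support is the incidence matrix of all $\kappa$-subsets of $[N]$. Colour each subset by the sequence of the $\kappa$ positive entries of its row, read from left to right. By Ramsey's theorem, there is a set $M$ of $(q+1)(\kappa+2)$ columns all of whose $\kappa$-subsets receive the same sequence. Some value $\alpha$ occupies $q$ positions $m_1<\dots<m_q$ of that sequence.

Select columns $j_1<\dots<j_q$ of $M$ so that at least $\kappa+1$ other columns of $M$ lie before the first, between any two consecutive ones, and after the last. Given $E\subseteq[q]$, form a $\kappa$-subset of $M$ as follows. In position $m_s$, put $j_s$ if $s\in E$, and put the next column of $M$ otherwise. Fill the remaining positions with unselected columns, for which the gaps leave enough room. On the columns $j_1,\dots,j_q$, the row of this subset is $\alpha$ times the characteristic vector of $E$.

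Thus $\mathcal M$ contains $\alpha$ times the $2^q\times q$ matrix of all binary rows. One value of $\alpha$ serves for infinitely many $q$, and the claim follows because $\mathcal M$ is hereditary. $\square$

## 9 Concluding Remarks

Our classification concerns conditions on the matrix, with the right-hand side left arbitrary. It does not classify families in which $b$ is tied to $A$. Nor does it extend to the generation of maximal infeasible vectors. That problem is NP-hard for an edge–vertex incidence matrix of a graph with one row of ones appended [4, Proposition 1], although such matrices fall under Corollary 1(i).

Theorem 4 relies on linearity through Lemmas 1 and 2, and the example in Section 3 shows that polarization alone does not handle arbitrary antichains. We do not know whether the general dualization problem on integer boxes reduces in polynomial time to hypergraph dualization. It would also be interesting to find the correct dependence of the exponent in Theorem 3 on $\rho$.
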